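# Multi-Start Strategies with Optimal Overhead for Local Search Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-start strategy shares function evaluations among independent instances of a local search algorithm, only some of which converge to the global optimum. György and Kocsis (2011) gave a bound on the cost of their strategy MetaMax that is quadratic in the cost of one such instance. They observed only a logarithmic penalty in experiments and left the discrepancy open. We give a strategy whose cost is linear, and we determine the best possible factor. If the local search has at most $N$ limiting values, with $N$ unknown, a non-decreasing factor $C(N)$ is achievable if and only if $\sum_N 1/C(N)\le 1$. If an instance converges to the optimum with unknown probability $q$, a factor of order $\phi(\log_2(1/q))$ is achievable if and only if $\sum_j 1/\phi(j)<\infty$. Fixed restart schedules need a factor of order at least $1/q$. When the local search converges faster than a prescribed rate, which may be extremely slow, the factor can be made $1+o(1)$. Finite-sample bounds are also given. Finally, we show that the quadratic penalty of MetaMax is real, even for a linear target function.

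## 1. Introduction

A local search algorithm may approach the global optimum very quickly from one starting point and never approach it from another. It is therefore natural to run many instances and to decide, from the values they return, which of them to continue. When evaluations of the target function are expensive, the basic question is how much is lost by not knowing which instances are the good ones. If an instance that converges to the optimum needs $n$ steps to reach some accuracy, how many steps does the whole procedure need?

György and Kocsis (2011) studied this question without assuming any particular convergence rate. Their main result (Theorem 16) is an asymptotic bound of order $n^2$ for the strategy MetaMax, under the assumption that the global maximum is separated from the other local maximum values. Their experiments suggested $n\log n$. They asked whether the difference comes from the analysis or from the test problems, and they also asked for finite-sample guarantees.

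In this paper we show that the right order is $n$, and we identify the factor in front of it. Our strategy, RecordMax, is not told the time horizon, the convergence rate, or the probability $q$ that an instance converges to the optimum. It takes weights $w_1\ge w_2\ge\cdots\ge 0$ with sum at most one, and it needs asymptotically at most $n/w_K$ steps. Here $K$ is at most the number of values to which the local search can converge, and it is $O(1+\log(1/q))$ with high probability. The only assumption is $q>0$. Under a very weak condition on the speed of the local search, the weights can be chosen so that $(1+o(1))n$ steps suffice.

We then prove that no strategy does better. The restriction $\sum_k w_k\le 1$ is necessary, including the constant, and so is the trade-off that RecordMax makes between slowly and quickly converging problems. We also construct a problem on which MetaMax needs order $n^2$ steps. Thus a change of strategy is unavoidable.

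Section 2 reviews earlier results and Section 3 fixes the model. RecordMax is introduced in Section 4 and analyzed in Section 4.1. The matching lower bounds are in Section 4.2, the example for MetaMax is in Section 4.3, and Section 4.4 discusses the scope of the results. Section 5 concludes.

## 2. Related Work

Reaching a given accuracy can be viewed as the termination of a Las Vegas algorithm, so universal restart schedules apply to our problem. Suppose one run succeeds within $n$ steps with probability $p$; in our setting $p$ is of order $q$. The schedule of Luby, Sinclair, and Zuckerman (1993) then has expected cost $O((n/p)(1+\log(n/p)))$. Scaman (2023, Theorem 3) obtained $O((n/p)\,\phi(\lfloor\log_2(1/p)\rfloor))$ for every $\phi$ with summable reciprocals. This is the best earlier bound linear in $n$ that we know of. Such schedules ignore the observed values, and for them the factor $1/q$ is unavoidable (Remark 13). We remove this factor and show that the remaining factor $\phi$ is necessary for all strategies.

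Observed values are used by Successive Halving, as analyzed by Jamieson and Talwalkar (2016), and by Hyperband (Li, Jamieson, DeSalvo, Rostamizadeh, & Talwalkar, 2018). Their bounds already separate the cost of discarding poor instances from the cost of refining good ones, as our finite-sample bound does. However, they are stated in terms of a convergence envelope common to all instances. Successive Halving takes the number of instances as an input, and Hyperband removes this input at the price of factors logarithmic in the budget. When the law of the trajectories is known, optimal policies were derived by Streeter (2019). Bae (2026) treats a different allocation problem, in which complete restarts are divided among several inputs.

If the budget is known, one can explore for a while and then continue only the leading instance. Such bet-and-run methods were studied by Friedrich, Kötzing, and Wagner (2016) and by Lissovoi, Sudholt, Wagner, and Zarges (2017). György and Kocsis (2011, Section 4.3) note that methods of this kind can give almost all evaluations to an instance that converges to the optimum. This does not yet give the convergence rate of a typical such instance, because an early leader may be atypically slow later. Our lower bounds apply also when the budget is known.

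We borrow several tools. Time sharing with summable weights goes back to Levin (1973). Our exploration runs the $i$th instance at speed $1/i$; harmonic allocations of this kind appear in the work of Bartlett, Gabillon, and Valko (2019) and of Ashur and Har-Peled (2025). The logarithmic growth of the number of records is classical (Rényi, 1962) and underlies pure adaptive search (Zabinsky & Smith, 1992). Our lower bound adapts the locking-sequence argument of Blum and Blum (1975) from inductive inference.

## 3. Preliminaries

We use the model of György and Kocsis (2011). A *problem* consists of a continuous function $f:[0,1]^d\to[0,\infty)$ with maximum $f^*$, and a possibly randomized local search algorithm $A$. The algorithm starts from a uniformly distributed point and evaluates $f$ once per step. Let $A_1,A_2,\dots$ be independent instances of $A$, whose trajectories we regard as drawn in advance. The best value found by $A_i$ in its first $n$ steps is $\hat f_{i,n}$, and $\hat f_{i,\infty}=\lim_n\hat f_{i,n}$.

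At each time, a *strategy* either steps an instance that it has already started or starts the next one. It may use all points and values seen so far, as well as its own randomness. Its error $e(t)$ is $f^*$ minus the largest value seen in the first $t$ steps.

Instance $A_i$ is *optimal* if $\hat f_{i,\infty}=f^*$. We write $q$ for the probability of this event and **assume $q>0$ throughout**. Let $N\le\infty$ be the smallest size of a set that contains $\hat f_{1,\infty}$ almost surely. If $A$ converges to local maxima, then $N$ is at most the number of distinct local maximum values.

For $0<\delta<1$, a *$\delta$-rate* is a non-increasing function $g_\delta$, tending to zero, such that

$$\mathbb P\left(f^*-\hat f_{1,n}\le g_\delta(n)\text{ for all }n\ge1\ \middle|\ A_1\text{ is optimal}\right)\ge1-\delta. \tag{1}$$

Such a function always exists by Egorov's theorem (György & Kocsis, 2011, Lemma 1). We put $g_\delta(x)=g_\delta(\lfloor x\rfloor)$ for real $x\ge1$, and $g_\delta(x)=\infty$ for $x<1$. In this notation, the bound stated for MetaMax is $e(t)\le g_\delta((\sqrt{2t+7}-1)/2)$, with probability at least $1-\delta$, at the ends of all sufficiently late rounds. Its hypothesis (their Assumption 11) implies the following condition, which we need only for the finite-sample bounds.

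**Assumption 1** *There is a $\Delta>0$ such that, almost surely, either $A_1$ is optimal or $\hat f_{1,\infty}\le f^*-\Delta$.*

Since $f$ is continuous and the starting point is uniform, this assumption by itself implies $q>0$.

Fix a positive non-increasing sequence $\eta_r\to0$ with $\inf_r\eta_{2r}/\eta_r>0$. Examples are $1/r$ and $1/\ln\ln(r+15)$.

**Definition 2** *A strategy has* efficiency $s\in[0,1]$ *on a problem if, for every $\delta$, every $\delta$-rate $g_\delta$ and every $0<s'<s$,*

$$\mathbb P\big(e(t)\le g_\delta(s't)\text{ for all sufficiently large }t\big)\ge1-\delta .$$

*A problem is* $\eta$-fast *if $f^*-\hat f_{1,n}=o(\eta_n)$ almost surely on the event that $A_1$ is optimal.*

Efficiency $s$ corresponds to an asymptotic overhead factor of at most $1/s$. The sequence $\eta$ decays at most polynomially, so an exponentially convergent local search is $\eta$-fast for every admissible $\eta$.

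Let $I$ be the index of the first optimal instance. Call $i$ a *record* if $\hat f_{i,\infty}>\hat f_{j,\infty}$ for all $j<i$, and let $K$ be the number of records. The first record is $1$ and the last is $I$. The following lemma is proved in Appendix A.

**Lemma 3** *(i) The index $I$ is geometric with parameter $q$. For every $\delta$-rate, the event*

$$E_\delta=\{f^*-\hat f_{I,n}\le g_\delta(n)\text{ for all }n\ge1\}$$

*has probability at least $1-\delta$.*

*(ii) Fix $n_1,n_2,\ldots\in\{1,2,\dots,\infty\}$, and let $Z$ be the number of $i<I$ such that $\hat f_{i,n_i}>\hat f_{j,n_i}$ for all $j<i$. Then $\mathbb E\,2^Z\le1/q$.*

*(iii) $K\le N$ almost surely, and $\mathbb E\,2^{K-1}\le1/q$.*

## 4. Record-Based Multi-Start Strategies

By Lemma 3, it is enough to give many steps to $A_I$. Unlike the current leader, this instance is not selected for its early performance. We cannot recognize $I$, but we know that it is a record, and there are few records.

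At a finite time there may also be false records, caused by instances that approach the same limit at different speeds. To deal with them we measure the *gain* of an instance, that is, the amount by which it beats all earlier instances. True records have gains bounded away from zero in the long run, while the gains of false records vanish. We therefore rank the instances by gain and divide the budget according to rank. What is left over goes to the last instance whose gain exceeds a small threshold. The strategy is shown in Figure 1.

---

**RecordMax: a multi-start strategy that ranks instances by gain.**

**Parameters:** thresholds $\eta_r$ as in Section 3; budgets $0=B_0<B_1<\cdots$; weights $w_1\ge w_2\ge\cdots\ge0$ with $\sum_kw_k\le1$. Put $u_k=1-\sum_{j<k}w_j$ for $1\le k\le\infty$.

**Initialization:** every instance has credit $0$.

For each round $r=1,2,\dots$

(a) For $i=1,\dots,r$, step $A_i$ if needed so that it has made at least $\lfloor r/i\rfloor$ steps. Put $v_{i,r}=\hat f_{i,\lfloor r/i\rfloor}$. Define the gains by $G_{1,r}=\infty$ and
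$$G_{i,r}=v_{i,r}-\max_{j<i}v_{j,r}\qquad(2\le i\le r).$$

(b) Let $J_r$ be the largest $i\le r$ with $G_{i,r}>\eta_r$. Order $1,\dots,r$ by decreasing gain, breaking ties by index. Let $i_1,\dots,i_L=J_r$ be the initial part of this order that ends with $J_r$.

(c) Give share $w_k$ to $A_{i_k}$ for $k<L$, and share $u_L$ to $A_{J_r}$. Increase the credit of each of these instances by its share times $B_r-B_{r-1}$.

(d) Step each instance until its number of steps is at least the integer part of its credit.

Figure 1: The RecordMax strategy.

---

The shares in a round sum to one, the sequence $u_k$ is non-increasing, and $u_k\ge w_k$. Step (a) uses the value after exactly $\lfloor r/i\rfloor$ steps, even if the instance has gone further. Hence the shares do not depend on the budgets. We usually require

$$\frac{B_r}{r\ln r}\to\infty\qquad\text{and}\qquad\frac{B_{r+1}}{B_r}\to1. \tag{2}$$

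These conditions hold for the default choice $B_r=r(1+\ln r)\ln\ln(r+15)$.

### 4.1 Performance of RecordMax

Proposition 4 bounds the cost of the rounds and gives consistency. Lemma 5 tells us when $A_I$ receives a share. From these we derive the asymptotic rate in Theorem 6 and Corollary 7, and the finite-sample bounds in Theorem 8. Let $t_r$ be the total number of steps made by the end of round $r$.

**Proposition 4** *For every $r$ we have $t_r\le B_r+r(1+\ln r)$. If $\mathbb P(f^*-\hat f_{1,n}\le\varepsilon)\ge p$, then $\mathbb P(e(t_r)>\varepsilon)\le(1-p)^{\lfloor r/n\rfloor}$ for $r\ge n$. In particular, $e(t)\to0$ almost surely.*

**Proof** After round $r$, the number of steps of $A_i$ is at most $r/i$ plus its credit, and the credits sum to $B_r$. This gives the first claim. Each of the first $\lfloor r/n\rfloor$ instances has made at least $n$ steps, which gives the second. For $n=1$ and any $\varepsilon>0$, continuity of $f$ allows us to take $p>0$. Since $e(t)$ is monotone, the last claim follows. $\square$

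For $r\ge I$, write $\epsilon_r=f^*-v_{I,r}$.

**Lemma 5** *Suppose that $r\ge I$ and $G_{I,r}>\max\{\eta_r,\epsilon_r\}$, and let $k$ be the position of $I$ in the order by gain. Then only indices smaller than $I$ precede $I$, and $A_I$ receives a share of at least $w_k$ in round $r$. If also $\epsilon_r\le\eta_r$, its share is $u_k$.*

**Proof** For $I<i\le r$ we have

$$G_{i,r}\le f^*-v_{I,r}=\epsilon_r, \tag{3}$$

so all these indices come after $I$ in the order. Since $G_{I,r}>\eta_r$, we have $J_r\ge I$. Hence $I$ belongs to the list in step (b), and its share is $w_k$ or $u_k\ge w_k$. If $\epsilon_r\le\eta_r$, then (3) gives $J_r=I$. $\square$

The next theorem replaces the square root in the bound for MetaMax by a linear function, and it does not need Assumption 1.

**Theorem 6** *Suppose (2) holds. For every problem and every $\delta$-rate, with probability at least $1-\delta$, RecordMax satisfies*

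$$e(t)\le g_\delta\big((w_K-o(1))\,t\big)\qquad\text{as }t\to\infty. \tag{4}$$

*If the problem is $\eta$-fast, then $w_K$ can be replaced by $u_K$. In particular, RecordMax has efficiency $w_k$ on all problems with $N\le k$, efficiency $u_k$ on the $\eta$-fast ones among them, and efficiency $u_\infty$ on all $\eta$-fast problems.*

**Proof** Fix trajectories for which $I<\infty$. Let $G_1=\infty$ and $G_i=\hat f_{i,\infty}-\max_{j<i}\hat f_{j,\infty}$ for $i\ge2$. The records are the $K$ indices with $G_i>0$. Choose $0<\gamma<\infty$ such that $G_i\ge\gamma$ for all of them. For $r\ge I$ put

$$d_r=\max_{i\le I}\,(\hat f_{i,\infty}-v_{i,r}).$$

Then $d_r\to0$, $\epsilon_r\le d_r$, and $|G_{i,r}-G_i|\le d_r$ for $2\le i\le I$.

Choose $R\ge I$ such that $d_r<\gamma/2$ and $\eta_r<\gamma/2$ for all $r>R$. In such a round every record has gain above $\gamma/2$. Every other index has gain at most $d_r$: for $i<I$ this is because $G_i\le0$, and for $i>I$ it follows from (3). Thus the records occupy the first $K$ positions. By Lemma 5, $A_I$ receives a share of at least $s=w_K$ in every round $r>R$.

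If the problem is $\eta$-fast, then almost surely $\epsilon_r=o(\eta_{\lfloor r/I\rfloor})$. As $r\le2I\lfloor r/I\rfloor$ and $\inf_r\eta_{2r}/\eta_r>0$, this is $o(\eta_r)$. After increasing $R$, Lemma 5 gives a share of at least $s=u_K$ instead.

It remains to pass from rounds to steps. Put $T_r=B_r+r(1+\ln r)$, and let $r(t)$ be the largest $r$ with $T_r\le t$. By Proposition 4, round $r(t)$ is complete at time $t$. By (2) we have $T_{r+1}/B_r\to1$, and so $B_{r(t)}/t\to1$. At time $t$, therefore, $A_I$ has made at least

$$\lfloor s(B_{r(t)}-B_R)\rfloor=(s-o(1))\,t$$

steps. On $E_\delta$ this proves the bounds on $e(t)$. The statements about efficiency follow from $K\le N$ and the monotonicity of $w_k$ and $u_k$. $\square$

If only $\eta$-fast problems matter, the overhead can be made additive, and it can grow as slowly as we like.

**Corollary 7** *Let $\psi$ be non-decreasing with $\psi(t)\to\infty$, and take $w_k=0$ for all $k$. There are budgets, depending only on $\psi$, such that on every $\eta$-fast problem and for every $\delta$-rate, with probability at least $1-\delta$,*

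$$e(t)\le g_\delta(t-\psi(t))\qquad\text{for all sufficiently large }t.$$

**Proof** Choose increasing budgets with $B_r>r$ and $\psi(B_r-r)\ge r^2$. The analysis of the shares in the proof of Theorem 6 did not use (2), and now $u_k=1$. So after some almost surely finite round $R$, only $A_I$ receives credit.

Let step $t$ belong to round $r+1$. Rounding down the credits loses at most $r$ steps, so $t\ge t_r\ge B_r-r$. The instances other than $A_I$ have made at most $B_R+(r+1)(1+\ln(r+1))$ steps. For large $r$ this is at most $r^2\le\psi(t)$. The claim follows on $E_\delta$. $\square$

Under Assumption 1, the round from which a linear rate holds can be bounded explicitly. Nothing is required of the speed of the suboptimal instances.

**Theorem 8** *Suppose Assumption 1 holds. Let $g_\delta$ be a $\delta$-rate, let $0<\beta<1$, and put*

$$M=\left\lceil\frac{\ln(1/\beta)}q\right\rceil,\qquad k=\left\lceil\log_2\frac2{q\beta}\right\rceil .$$

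*Let $m$ and $R$ be positive integers with $g_\delta(m)<\Delta/2$, $R\ge Mm$ and $\eta_R\le\Delta/2$.*

*(i) For each $r>R$, with probability at least $1-\delta-2\beta$,*

$$e(t_r)\le g_\delta\big(w_k(B_r-B_R)/2\big).$$

*(ii) If also $g_\delta(r/M)\le\eta_r$ for all $r>R$, then with probability at least $1-\delta-\beta$, simultaneously for all $r>R$,*

$$e(t_r)\le g_\delta\big(u_\infty(B_r-B_R)\big).$$

**Proof** The event $E=E_\delta\cap\{I\le M\}$ has probability at least $1-\delta-\beta$. On $E$, every round $s>R$ has $\epsilon_s\le g_\delta(s/M)<\Delta/2$. The instances before $A_I$ never exceed $f^*-\Delta$, so

$$G_{I,s}>\Delta/2\ge\max\{\eta_s,\epsilon_s\}.$$

Hence Lemma 5 applies in all these rounds. Under the hypothesis of (ii), it gives $A_I$ a share of at least $u_\infty$ in each of them. This proves (ii).

For (i), let $Z_s$ be the number of indices $i<I$ with $i\le s$ and $G_{i,s}>0$. For such an $i$ and every $j<i$,

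$$\hat f_{i,\lfloor s/i\rfloor}>\hat f_{j,\lfloor s/j\rfloor}\ge\hat f_{j,\lfloor s/i\rfloor}.$$

Lemma 3(ii), with $n_i=\max\{1,\lfloor s/i\rfloor\}$, gives $\mathbb P(Z_s\ge k)\le2^{-k}/q\le\beta/2$. By Markov's inequality, with probability at least $1-\beta$,

$$\sum_{s=R+1}^r(B_s-B_{s-1})\,\mathbb I\{Z_s\ge k\}\le\frac{B_r-B_R}2. \tag{5}$$

On $E$, the position of $I$ in round $s>R$ is at most $Z_s+1$. Its share is therefore at least $w_k$ whenever $Z_s<k$. If both $E$ and (5) hold, the credit of $A_I$ after round $r$ is at least $w_k(B_r-B_R)/2$. $\square$

**Remark 9** *Take the default budgets, $\eta_r=1/r$, and $w_j$ proportional to $1/(j\ln^2(j+1))$. Let $R=\max\{Mm,\lceil2/\Delta\rceil\}$, and suppose $g_\delta(n)\le\varepsilon$. These budgets satisfy $t_r\le2B_r$ and $B_{r+1}\le4B_r$ for $r\ge1$. Apply part (i) to the first $r$ with $B_r\ge B_R+2n/w_k$. It shows that accuracy $\varepsilon$ is reached, with probability at least $1-\delta-2\beta$, within*

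$$8B_R+16n/w_k$$

*steps. The first term does not depend on $\varepsilon$. For fixed $\beta$ and small $q$, the second is $O\big(n\log(1/q)(\log\log(1/q))^2\big)$. Thus $1/q$ multiplies only the time $m$ needed to come within $\Delta/2$ of the optimum, whereas for restart schedules it multiplies $n$.*

### 4.2 Lower Bounds for Arbitrary Strategies

The idea behind the lower bounds is that an instance which appears stuck may resume its progress at any time. A strategy that is efficient on all problems can be forced to support such instances forever. Repeating this for several groups of instances exhausts the budget. Lemma 10 makes the argument precise, and Theorems 11 and 12 draw the consequences.

Fix $k\ge1$ and $0<\delta<1$. Divide $[0,1]$ into intervals $S_1,\dots,S_k$ of lengths

$$p_j=(1-\delta)\delta^{j-1}\quad(j<k),\qquad p_k=\delta^{k-1}.$$

Let $z_j$ be the midpoint of $S_j$. The local search maps $x\in S_j$ to $(x+z_j)/2$, and an instance started in $S_j$ has *type $j$*. The *depth* of $x\in S_j$ is $D(x)=\log_2\big(p_j/(2|x-z_j|)\big)\in[0,\infty]$. Each move increases the depth by one, and the initial depth exceeds $y\ge0$ with probability $2^{-y}$. Let $\Omega_t$ be the event that the first $t$ instances all have initial depth at most $\sqrt t$. Then

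$$\mathbb P(\Omega_t)\ge1-t2^{-\sqrt t}\to1 .$$

A *profile* $a$ consists of $k$ sequences $0=a_j(0)<a_j(1)<\cdots$ with all terms below $1$. Extend each $a_j$ to $[0,\infty]$ by linear interpolation and by its limit, and put $f_a(x)=a_j(D(x))$ on $S_j$. This function is continuous, and its local maxima are exactly $z_1,\dots,z_k$. Every instance converges to one of them. So these problems satisfy Assumption 1, and also Assumption 11 of György and Kocsis (2011).

A profile is of *class $j$* if $a_l(\infty)<1$ for $l<j$ and $a_l(\infty)=1$ for $l\ge j$. In that case $f^*=1$, $N\le j$ and $q=\delta^{j-1}$. An optimal instance then has type $j$ with probability at least $1-\delta$, so

$$g^a(n)=1-a_j(n-1)$$

is a $\delta$-rate. We call a strategy *$(s,\rho)$-good* on such a profile if

$$\liminf_{t\to\infty}\mathbb P_a\big(e(t)\le g^a(s't)\big)\ge\rho\qquad\text{for all }0<s'<s. \tag{6}$$

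By Fatou's lemma, efficiency $s$ implies (6) with $\rho=1-\delta$.

**Lemma 10** *Let $s_1,\dots,s_k\in[0,1]$ and $\rho>0$. Suppose a strategy is $(s_j,\rho)$-good on every profile of class $j$, for each $j<k$, and $(s_k,\rho)$-good on every $\eta$-fast profile of class $k$. Then $\rho(s_1+\dots+s_k)\le1$.*

**Proof** Fix $0<\theta<1$. Let $W_{j,t}$ be the number of the first $t$ steps that are spent on instances of type $j$, and define

$$F_{j,t}=\{W_{j,t}\ge\theta s_jt-\sqrt t-2\}.$$

If $s_j=0$, this event is certain. A *$j$-prefix of length $\ell$* is a partial profile that specifies $a_1,\dots,a_{j-1}$ completely, with limits below $1$, and specifies $a_l(0),\dots,a_l(\ell)$ for $l\ge j$.

*Claim.* For $j<k$, every $j$-prefix can be extended to a $j$-prefix $\sigma$ for which there is a $t_0$ such that

$$\mathbb P_a(F_{j,t})\ge\theta\rho\quad\text{for all }t\ge t_0\text{ and all profiles }a\text{ extending }\sigma. \tag{7}$$

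The profiles in (7) need not be of class $j$.

Suppose the claim fails for a $j$-prefix $\sigma_0$; then $s_j>0$. We construct successive extensions $\sigma_1,\sigma_2,\dots$. Let $\sigma_{m-1}$ have length $\ell$. Since (7) fails for it whatever $t_0$ is, there are a profile $a=a^{(m)}$ extending it and a time $t=\tau_m\ge m$ such that

$$n:=\lfloor\theta s_jt\rfloor\ge\ell+2\qquad\text{and}\qquad\mathbb P_a(F_{j,t})<\theta\rho .$$

Define the $j$-prefix $\sigma_m$, of length $2t+1$, as follows.

- Keep $a_j(0),\dots,a_j(n-2)$, and keep $a_l(0),\dots,a_l(2t)$ for $l>j$.
- Replace term $n-1$ of sequence $j$ by a number strictly between $\max_{1\le l\le k}a_l(2t)$ and $1$.
- Choose the remaining terms strictly increasing and below $1$, so that the last term of each sequence $l\ge j$ exceeds $1-1/m$.

Since $\ell\le n-2$ and $n\le t$, this extends $\sigma_{m-1}$. The union of the $\sigma_m$ is a profile $a^*$ of class $j$.

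Fix $m$, with $a$, $t$ and $n$ as above. Run the strategy on $a$ and on $a^*$ with the same starting points and the same internal randomness. Suppose $\Omega_t$ occurs and $F_{j,t}$ fails in the run on $a$. Then every point of $S_j$ evaluated in the first $t$ steps of that run has depth at most

$$\sqrt t+W_{j,t}-1<\theta s_jt-3<n-2,$$

and every other evaluated point has depth at most $2t$. The functions $f_a$ and $f_{a^*}$ agree at all these points. By induction on time, the two runs coincide up to time $t$. Their best value is at most $\max_la_l(2t)<a^*_j(n-1)$, so the run on $a^*$ has $e(t)>g^{a^*}(\theta s_jt)$. Hence

$$\mathbb P_{a^*}\big(e(t)\le g^{a^*}(\theta s_jt)\big)\le\theta\rho+t2^{-\sqrt t}\qquad\text{for }t=\tau_1,\tau_2,\dots$$

As $\tau_m\to\infty$, this contradicts (6) and proves the claim.

Now start from the $1$-prefix of length $0$. For $j=1,\dots,k-1$ in turn, apply the claim and then complete sequence $j$ with a limit below $1$, which produces a $(j+1)$-prefix. Finally, complete sequence $k$ by halving its distance from $1$ at each further term. The resulting profile $a$ is $\eta$-fast and of class $k$. It extends all the prefixes supplied by the claim, so $\mathbb P_a(F_{j,t})\ge\theta\rho$ for all $j<k$ and all large $t$.

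The same holds for $j=k$. Indeed, let $s_k>0$ and $n=\lfloor\theta s_kt\rfloor$. For large $t$ we have $a_k(n-1)>a_l(\infty)$ for all $l<k$. Then $e(t)\le g^a(n)$ requires a point of $S_k$ of depth at least $n-1$. On $\Omega_t$ this forces $W_{k,t}\ge n-\sqrt t$, which implies $F_{k,t}$. So (6) gives $\mathbb P_a(F_{k,t})\ge\theta\rho$ for large $t$.

Consequently, for large $t$,

$$t=\sum_{j=1}^k\mathbb E_aW_{j,t}\ge\theta\rho\sum_{j=1}^k(\theta s_jt-\sqrt t-2).$$

Divide by $t$, let $t\to\infty$, and then let $\theta\to1$. $\square$

We can now describe exactly which efficiencies are achievable.

**Theorem 11** *Let $w_1\ge w_2\ge\cdots\ge0$, and let $w_k\le w_k'\le1$ for all $k$. The following are equivalent.*

*(a) There is a strategy that, for every $k$, has efficiency $w_k$ on all problems with $N\le k$ and efficiency $w_k'$ on the $\eta$-fast ones among them.*

*(b) $w_1+\dots+w_{k-1}+w_k'\le1$ for every $k$.*

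*In particular, the efficiencies $w_k$ alone are achievable if and only if $\sum_kw_k\le1$. The equivalence remains true if only problems satisfying Assumption 1 are considered.*

**Proof** If (b) holds, then $\sum_kw_k\le1$ and $w_k'\le u_k$. By Theorem 6, RecordMax with these weights satisfies (a).

If (a) holds, fix $k$ and $\delta$. Apply Lemma 10 with $\rho=1-\delta$, $s_j=w_j$ for $j<k$, and $s_k=w_k'$. Letting $\delta\to0$ gives (b). The special case is obtained by taking $w_k'=w_k$. $\square$

The same lemma determines the dependence on $q$.

**Theorem 12** *Let $\phi:[0,\infty)\to[1,\infty)$ be non-decreasing, let $0<\delta<1$, and let $0<\rho<1-\delta$. Then $\sum_{j\ge0}1/\phi(j)<\infty$ if and only if there are a strategy and a constant $c\in(0,1]$ such that, for every problem and every $\delta$-rate,*

$$\mathbb P\left(e(t)\le g_\delta\Big(\frac{ct}{\phi(\log_2(1/q))}\Big)\text{ for all sufficiently large }t\right)\ge\rho. \tag{8}$$

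**Proof** Suppose the sum is finite. Put $\beta=1-\delta-\rho$ and $k_0=1+\lceil\log_2(1/\beta)\rceil$. Run RecordMax with the default budgets and $w_j=2c/\phi(\max\{j-k_0,0\})$, where $c$ is small enough that $\sum_jw_j\le1$. By Lemma 3(iii) and Markov's inequality, $K\le\log_2(1/q)+k_0$ with probability at least $1-\beta$. In that case $w_K\ge2c/\phi(\log_2(1/q))$. So (8) follows from Theorem 6 and the union bound.

Conversely, suppose (8) holds. For every $k$, Lemma 10 applies with $s_j=c/\phi((j-1)\log_2(1/\delta))$. Hence

$$\sum_{j\ge0}\frac1{\phi(j\log_2(1/\delta))}\le\frac1{c\rho}.$$

By the integral test, $\int_0^\infty dx/\phi(x)$ is finite, and so is $\sum_j1/\phi(j)$. $\square$

For example, an overhead of order $\log(1/q)(\log\log(1/q))^2$ is achievable as $q\to0$, while order $\log(1/q)\log\log(1/q)$ is not.

**Remark 13** *(i) The proof of Lemma 10 examines one horizon $t$ at a time and uses a single local search algorithm. It remains valid if a different strategy is used for each horizon and if the strategy knows the local search algorithm. So even with a known budget, no fixed pair $s,\rho>0$ satisfies (6) on all these problems.*

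*(ii) A schedule chosen independently of the observations has overhead of order at least $1/q$. To see this, take $k=2$, interval lengths $1-q$ and $q$, and a profile of class $2$. Then $g^a$ is a rate at every confidence level. For large $t$, on $\Omega_t$, the inequality $e(t)\le g^a(st)$ requires an instance of type $2$ with at least $st-\sqrt t-1$ steps. At most $1/s+o(1)$ instances receive that many steps, and each has type $2$ with probability $q$. Thus (6) forces $1/s\ge\rho/q$.*

### 4.3 The Quadratic Penalty of MetaMax

We first recall MetaMax (György & Kocsis, 2011, Figure 4). Round $r$ uses a positive, strictly decreasing function $h=h_{r-1}$ with $h(0)=1$. It adds the instance $A_r$, with zero steps and nominal value zero. Let $n_i$ be the current number of steps of $A_i$. The instance $A_i$ is selected if there is a $c>0$ such that

$$\hat f_{i,n_i}+ch(n_i)>\hat f_{j,n_j}+ch(n_j) \tag{9}$$

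for all $j\le r$ with $(n_j,\hat f_{j,n_j})\ne(n_i,\hat f_{i,n_i})$. Among selected instances with equal step counts only one is kept, and each kept instance makes one step. If the instance with the best value has now changed, the new leader makes extra steps until it has more steps than the former leader.

We assume that there are constants $1<\Lambda_1\le\Lambda_2\le\cdots$ with

$$\frac{1-h_r(n+1)}{h_r(n)-h_r(n+1)}\le\Lambda_n\qquad\text{for all }r,n\ge1. \tag{10}$$

This holds whenever $h_r$ does not depend on $r$. It also holds, with $\Lambda_n=(n+1)e^n$, for the choice $h_r(n)=e^{-n/\sqrt{t_r}}$ used in the experiments of György and Kocsis. Indeed, for $h(n)=\alpha^n$ the ratio in (10) equals $\sum_{j=0}^n\alpha^{-j}$, and here $\alpha\ge1/e$.

**Theorem 14** *Suppose (10) holds. There is a problem with a linear target function on $[0,1]$ and $q=N=1$, and a strictly decreasing $g$ that is a $\delta$-rate for every $\delta$, such that MetaMax almost surely satisfies*

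$$t_r\ge r^2/3\qquad\text{and}\qquad e(t_r)\ge g(4\sqrt{t_r})$$

*for all sufficiently large $r$. Under (2), RecordMax has efficiency $1$ on this problem.*

**Proof** Put $y_0=2\Lambda_1$ and $y_1=1$. For $n\ge2$ choose $y_n>0$ with $\Lambda_ny_n<\min\{y_{n-1},10^{-n}\}$. Both $y_n$ and $\Lambda_ny_n$ are strictly decreasing. Let $f(x)=y_0-x$, so that the error of a point $x$ is $x$. From its uniform starting point $X_1$, the local search computes

$$L=\min\{l\ge2:\Lambda_ly_l<X_1\}$$

and visits $X_n=y_{\max\{n,L\}}$ for $n\ge2$. Then $g(n)=y_n$ is a $\delta$-rate for every $\delta$. The problem is $\eta$-fast and has $N=1$, so Theorem 6 gives RecordMax efficiency $u_1=1$. Also, $\mathbb P(L\ge l)\le10^{1-l}$ for $l\ge3$.

Call the number of steps of an instance its *level*. An instance at level $0$ has nominal error $y_0$. A level is *served* in a round if one of its instances is selected. That instance necessarily has the smallest error on its level. We will show that almost a full triangle of (round, level) pairs is served.

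*A selection criterion.* Let $y$ be the smallest error on level $n\ge1$. We claim that this level is served if all instances on lower levels have error above $\Lambda_ny$. Take $c=y/(h(n)-h(n+1))$ and subtract $f^*$ from all scores in (9). An instance of level $n$ with error $y$ has score $ch(n+1)$. Instances on higher levels have smaller scores, because their errors are positive. Instances on lower levels have scores below $c-\Lambda_ny$, which is at most $ch(n+1)$ by (10). This proves the criterion.

Level $0$ is always served, as we see by taking $c$ large. Level $1$ is served whenever it is occupied, because $y_0>\Lambda_1$. By induction, each of these two levels holds at most one instance at the time of selection.

*Early instances.* Let $L_i$ be the value of $L$ for $A_i$. For $k\ge3$, call $A_i$ *$k$-early* in a round if $L_i\ge k$ and its level at the time of selection is below $L_i$. We use the following fact.

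(∗) If $l\ge2$ and $3\le k\le\max\{l,3\}$, then an instance below level $l$ that is not $k$-early has error above $\Lambda_ly_l$.

On level $0$ this is clear. On level $1$, the instance has $L<k$, hence $L\le l$, and its error is $X_1>\Lambda_Ly_L\ge\Lambda_ly_l$. On a level $n$ with $2\le n<l$, we have $k\le l$, and either $L<k$ or $L\le n$. So the error is at least $y_{l-1}>\Lambda_ly_l$. This proves (∗), which has three consequences.

First, an occupied level $n\ge2$ is served unless some instance is $\max\{n,3\}$-early. This follows from the criterion and (∗) with $l=n$, since errors on level $n$ are at most $y_n$.

Second, there are no extra steps in a round without a $3$-early instance. There are none in round $1$. In a later round of this kind, all occupied levels are served. Afterwards the top level, which is at least $2$, holds a single instance. Every instance on a level $n\ge2$ has error $y_n$, and the instance on level $1$ has error above $y_2$. So the top instance is the leader, and it already has more steps than any other instance.

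Third, if some instance is $k$-early, then some $k$-early instance is stepped. Let $n$ be the lowest level holding one. If $n\le1$, this instance is alone on its level and is stepped. Otherwise the smallest error on level $n$ is $y_l$ for some $l\ge k$ with $l>n$, and every instance of that level attaining it is $k$-early. By (∗), all lower levels have errors above $\Lambda_ly_l\ge\Lambda_ny_l$. The criterion shows that level $n$ is served.

*Counting.* By the third consequence, the number of the first $r$ rounds that have a $k$-early instance is at most

$$Q_k=\sum_{i\le r}L_i\,\mathbb I\{L_i\ge k\}.$$

An *obstruction* is either a round with extra steps, or a (round, level) pair in which the level is occupied but not served. By the first two consequences, the number of obstructions in the first $r$ rounds is at most

$$2Q_3+\sum_{k\ge3}Q_k=\sum_{i\le r}L_i^2\,\mathbb I\{L_i\ge3\}. \tag{11}$$

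The summands are independent and identically distributed, with mean at most $\sum_{l\ge3}l^210^{1-l}<0.11$. By the strong law of large numbers, almost surely (11) is at most $r/8$ for all large $r$.

For $1\le s\le r$, consider the diagonal of pairs (round $s+n$, level $n$) with $0\le n\le r-s$. Its first pair is served. If one pair is served, then the level of the next pair is occupied, unless the instance just moved makes extra steps. So a diagonal that is not served throughout is first broken by an obstruction, and each obstruction breaks at most one diagonal. At least $7r/8$ diagonals are therefore served throughout. Their lengths are distinct positive integers, so

$$t_r\ge\tfrac12(7r/8)^2\ge r^2/3 .$$

Finally, the top level increases by at most two per round, and the bound on (11) gives $L_i\le2r$ for all $i\le r$. Hence $e(t_r)\ge y_{2r}$. Since $2r\le4\sqrt{t_r}$, the theorem follows. $\square$

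### 4.4 Discussion on the Results

Theorem 11 says that the weights of RecordMax describe all the choices available when performance is measured as a function of $N$. Weights with a small sum $\gamma$ give overhead at most $1/(1-\gamma)$ on every $\eta$-fast problem. If they are all positive, they also keep the cost linear on every other problem. Zero weights give overhead $1$ on the $\eta$-fast problems, and Theorem 11 shows that a strategy achieving this must have $w_1=0$.

Theorem 14 shows that the logarithmic penalty observed for MetaMax cannot be proved under the hypotheses of its original analysis. It does not contradict those observations. In our example the local search converges faster than exponentially, and the loss comes from advancing many equally good instances at once.

The results have some limits. The functions in Section 4.2 are continuous but need not be Lipschitz, and we do not know whether the same lower bounds hold for smooth functions. We do not claim that the initial cost $B_R$ in Theorem 8 is optimal. With the default budgets, the general guarantee of Proposition 4 is weaker than that of Luby et al. (1993) by an iterated logarithm; any slower-growing unbounded factor compatible with (2) could be used instead. We count only evaluations of $f$, and we have not tested RecordMax experimentally.

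## 5. Conclusions

The convergence rate of an optimal local search instance can be retained with only a linear increase in the number of function evaluations, provided that such instances occur with positive probability. We determined the achievable factors exactly in terms of the number of limiting values, and up to a constant in terms of the success probability $q$. For local searches that beat a prescribed slow rate, the overhead can be reduced to an arbitrarily slowly growing additive term. MetaMax, in contrast, can need quadratically many evaluations. It remains to find the optimal initial cost, and to find the best overhead when the limiting values have no atom at the global maximum.

## Appendix A. Proof of Lemma 3

The instances are independent and each is optimal with probability $q$, so $I$ is geometric. Given $I=\ell$, the trajectory of $A_\ell$ has the law of an instance conditioned to be optimal. Together with (1), this proves (i).

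For (ii), condition on $I=\ell$. The first $\ell-1$ trajectories are then independent and identically distributed. For $i<\ell$, let $H_i$ be the event that $\hat f_{i,n_i}>\hat f_{j,n_i}$ for all $j<i$. Let $S\subseteq\{1,\dots,\ell-1\}$ have least element $i$, and put $F=\bigcap_{j\in S\setminus\{i\}}H_j$.

The event $F$ is invariant under permutations of the first $i$ trajectories. At most one of these trajectories is strictly better than all the others at step $n_i$. By symmetry, $\mathbb P(H_i\cap F\mid I=\ell)\le\mathbb P(F\mid I=\ell)/i$. Induction on $|S|$ gives $\mathbb P(\bigcap_{j\in S}H_j\mid I=\ell)\le\prod_{j\in S}1/j$. Expanding the product $2^Z=\prod_{i<\ell}(1+\mathbb I_{H_i})$, we obtain

$$\mathbb E\,[2^Z\mid I=\ell]\le\prod_{i=1}^{\ell-1}\Big(1+\frac1i\Big)=\ell .$$

Thus $\mathbb E\,2^Z\le\mathbb E\,I=1/q$.

For (iii), different records have different limiting values, so $K\le N$ almost surely. Taking $n_i=\infty$ for all $i$ in (ii) gives $Z=K-1$. $\square$
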